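# The cost of a priori information in primal-dual splitting for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider composite monotone inclusions in infinite-dimensional Hilbert spaces, together with a closed convex set $X$ known to contain a primal solution. With the operator constants and the size of a solution normalized, we count the resolvent and forward evaluations needed to reach Kuhn–Tucker residual $\varepsilon$ with a primal point in $X$. If the point may lie anywhere, Halpern's iteration needs $O(\varepsilon^{-1})$ evaluations. We prove that this order is unattainable, even by randomized methods, for every closed convex neighborhood $X$ of the origin contained in the unit ball. The lower bounds have order $\varepsilon^{-1}\ln(1/\varepsilon)$ for the sum of a maximally monotone and a cocoercive operator, $\varepsilon^{-3/2}$ when a linear composition is added, and $\varepsilon^{-2}$ when a parallel sum is added as well. The projected primal-dual splitting of Briceño-Arias and López Rivera attains the last order. When $X$ is the unit ball, a restarted method with a truncated projection attains the first two. We also determine the exact orders for a family of uniformly convex sets.

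**Keywords:** a priori information, Halpern iteration, monotone operator theory, oracle complexity, splitting algorithms

## 1 Introduction

This paper concerns the work required to solve a composite monotone inclusion inside a closed convex set $X$ that is known to contain a solution. Such a priori information appears in Tseng's method [20]. Briceño-Arias and López Rivera [3] brought it into the primal-dual splittings of [5, 6, 22] for the problem

$$\text{find }\hat x\in X\text{ such that }0\in A\hat x+L^*(B\,\square\,D)(L\hat x)+C\hat x. \tag{1.1}$$

Their method keeps the primal iterates in $X$ and converges weakly to a solution. It was later randomized [2] and applied to iterative regularization [21].

The main inequality of [3] implies that one of the first $O(\varepsilon^{-2})$ iterates has residual at most $\varepsilon$. Without a priori information, Halpern's iteration and related schemes reduce this number to $O(\varepsilon^{-1})$ [7, 13, 14, 19], which is optimal for deterministic fixed point methods [18]. Further lower bounds are known for bilinear saddle point problems [17] and for higher-order oracles [10, 11]. These results leave open whether the accelerated rate is compatible with an output in $X$.

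We show that the two are incompatible for a large class of sets, and that the loss depends on the structure of the inclusion and on the curvature of $X$. Under the normalization of Problem 3.1, the optimal numbers of evaluations have the following orders. Here $X_q$ is the uniformly convex set (4.1), and the polyhedron is assumed to have a boundary point in the open unit ball.

| Operator | Unit ball | $X_q$, $q>2$ | Polyhedron |
|---|---|---|---|
| $A+C$ | $\varepsilon^{-1}\ln(1/\varepsilon)$ | $\varepsilon^{-2+2/q}$ | $\varepsilon^{-2}$ |
| $A+L^*BL+C$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2+1/q}$ | $\varepsilon^{-2}$ |
| $A+L^*(B\,\square\,D)L+C$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

The lower bounds in the first column hold for every closed convex neighborhood of the origin contained in the unit ball. Those in the second row already hold for polyhedral convex optimization. The last row holds for every $X$ whose boundary meets the unit ball, and it is attained by the method of [3]. For each such set, that method is therefore optimal on (1.1) up to a constant factor. As far as we know, this dependence on the boundary of $X$ has not been identified before.

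Our lower bounds use the resisting oracle technique of [16]. Splitting a chain between two proximity operators and protecting it by thresholds follows [23] (see also [4]). Shift operators are the usual hard examples for fixed point methods [18], and Dvoretzky's theorem is used to transfer lower bounds in [9]. The additional ingredient here is a small force that pushes points out of $X$ until the last coordinate of the chain is found. Our upper bounds combine the Condat–Vũ operator with restarted Halpern iterations, in the spirit of [7, 18]. Curvature of the feasible set is also known to speed up Frank–Wolfe methods [8, 12], where the cost lies in accessing the set. In our model that access is free.

Section 2 contains the notation and two known results. Section 3 states the problem and proves the lower and upper bounds. Section 4 applies them to particular sets, to convex optimization and to fixed point problems, and Section 5 concludes.

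## 2 Notation and preliminaries

Throughout, $\mathcal H$ and $\mathcal G$ are separable infinite-dimensional real Hilbert spaces, and $\mathbb B$ is the closed unit ball of $\mathcal H$. For a nonempty closed convex set $X$, the symbols $P_X$, $d_X$, $N_X$ and $\iota_X$ stand for its projector, distance function, normal cone and indicator function. We write $J_M=(\mathrm{Id}+M)^{-1}$ and $B\,\square\,D=(B^{-1}+D^{-1})^{-1}$. An operator $C$ is $\beta$-cocoercive if $\langle Cx-Cy\mid x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. Standard facts on monotone operators are taken from [1].

We describe the boundary of $X$ in two ways. A nondecreasing function $\omega\colon[0,+\infty[\,\to[0,+\infty[$ with $\omega(r)\le r$ is a *modulus* of $X$ if

$$\langle v\mid y-x\rangle\ge\omega(\|x-y\|)\quad\text{for all }x,y\in X\text{ and all unit vectors }v\in N_Xy. \tag{2.1}$$

The zero function is a modulus of every set, and $\min\{r,r^2/2\}$ is a modulus of $\mathbb B$.

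Given $\varepsilon>0$ and $r\in\,]0,1]$, we say that $X$ is *$(\varepsilon,r)$-flat* if there are $a\in\mathcal H$, a unit vector $v$ and an infinite orthonormal set $E\subset\{v\}^\perp$ such that

$$\sup_{x\in X}\langle x-a\mid v\rangle\le\varepsilon \tag{2.2}$$

and $a+z\in X\cap\mathbb B$ for every finite nonnegative combination $z$ of elements of $E$ with $\|z\|\le r$.

**Fact 2.1** (Lieder [14]). Let $\Phi$ be a nonexpansive operator on a Hilbert space with a fixed point $\hat z$, and set $z^l=(z^0+l\,\Phi z^{l-1})/(l+1)$ for $l\ge1$. Then $\|z^l-\Phi z^l\|\le2\|z^0-\hat z\|/(l+1)$ for every $l\geq0$.

By induction, this sequence also satisfies $\|\Phi z^l-\hat z\|\le\|z^l-\hat z\|\le\|z^0-\hat z\|$.

**Fact 2.2** (Milman's form of Dvoretzky's theorem [15, Chapter 2]). Let $\varphi$ be a real Lipschitz function on the unit sphere of $\mathcal H$, let $d\ge1$ and let $\eta>0$. There is a $d$-dimensional subspace on whose unit sphere $\max\varphi-\min\varphi\le\eta$.

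## 3 Problem and main results

We work with a normalized form of [3, Problem 3.1], with $T=P_X$ and $V=\mathcal G$.

**Problem 3.1.** Let $X\subset\mathcal H$ be closed and convex. Let $A\colon\mathcal H\to2^{\mathcal H}$ and $B\colon\mathcal G\to2^{\mathcal G}$ be maximally monotone, let $C\colon\mathcal H\to\mathcal H$ and $D^{-1}\colon\mathcal G\to\mathcal G$ be $1$-cocoercive, and let $L\colon\mathcal H\to\mathcal G$ be linear with $\|L\|\le1$. Find $(\hat x,\hat u)\in X\times\mathcal G$ such that

$$0\in\mathbf M(\hat x,\hat u):=(A\hat x+C\hat x+L^*\hat u)\times(B^{-1}\hat u+D^{-1}\hat u-L\hat x),$$

given that there is a solution with $\|\hat x\|\le1$ and $\|\hat u\|\le1$.

An *$\varepsilon$-solution* is a pair $(x,u)\in X\times\mathcal G$ such that

$$\operatorname{res}(x,u):=\big\|\big(x-J_A(x-L^*u-Cx),\ u-J_{B^{-1}}(u+Lx-D^{-1}u)\big)\big\|\le\varepsilon.$$

Resolvents, $\mathrm{Id}-C$ and $\mathrm{Id}-D^{-1}$ are nonexpansive. Hence

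$$\operatorname{res}\text{ is }3\text{-Lipschitz},\qquad\text{and}\qquad\zeta\in\mathbf Mz\ \Rightarrow\ \operatorname{res}(z)\le\|\zeta\|. \tag{3.1}$$

In particular, relaxing $x\in X$ to $d_X(x)\le\varepsilon$ would change the accuracy by a factor of at most $4$.

We distinguish three nested classes of instances:

- $\mathcal C_1$, where $L=0$ and $B^{-1}=D^{-1}=0$, so that the inclusion is $0\in A\hat x+C\hat x$;
- $\mathcal C_2$, where $D^{-1}=0$, so that the inclusion is $0\in A\hat x+L^*BL\hat x+C\hat x$;
- $\mathcal C_3$, which contains all instances.

A *call* evaluates one of $J_{\tau A}$, $J_{\gamma B^{-1}}$, $C$, $D^{-1}$, $L$, $L^*$ at any point, with any $\tau,\gamma>0$. A *method* knows $X$ and $\varepsilon$, and its queries and output are measurable functions of the previous answers and of a random seed. We denote by $\mathcal N_m(X,\varepsilon)$ the least $N$ such that some method making at most $N$ calls returns an $\varepsilon$-solution with probability at least $1/2$ on each instance in $\mathcal C_m$.

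**Theorem 3.2.** *Let $X\subset\mathcal H$ be closed and convex and let $\varepsilon\in\,]0,1]$.*

1. *If $X$ is $(\varepsilon,r)$-flat, then $\mathcal N_2(X,\varepsilon)\ge r/(12\varepsilon^2)-2$. This bound already holds for instances in which $C=0$, $L$ is a known orthogonal projector, and $A$ and $B$ are subdifferentials of polyhedral functions.*
2. *If $X$ is $(\varepsilon,r)$-flat, then $\mathcal N_1(X,\varepsilon)\ge r^2/(400\varepsilon^2)-2$.*
3. *For every $\varrho\in\,]0,1]$ there is $\varepsilon_0>0$ such that, if $\varrho\mathbb B\subset X\subset\mathbb B$ and $\varepsilon\le\varepsilon_0$, then*
$$\mathcal N_1(X,\varepsilon)\ge\frac{\varrho}{32\varepsilon}\ln\frac1\varepsilon-2\qquad\text{and}\qquad\mathcal N_2(X,\varepsilon)\ge\frac{\sqrt\varrho}{24\,\varepsilon^{3/2}}-2.$$
4. *If the boundary of $X$ meets $\mathbb B$, then $\mathcal N_3(X,\varepsilon)\ge1/(49\varepsilon^2)-2$.*

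The proof uses two lemmas. The first is a resisting oracle argument for randomized methods.

**Lemma 3.3.** *Let $n\ge1$ and $\kappa>0$, and let $E_1,\dots,E_n$ be disjoint subsets of an orthonormal set. Suppose that an instance of Problem 3.1 is given for every $\mathbf e=(e_1,\dots,e_n)\in E_1\times\dots\times E_n$. Suppose also that every possible query or output $\mathsf q$ has a test vector $y(\mathsf q)$, measurable in $\mathsf q$ and independent of $\mathbf e$, with the following properties.*

*(a) For $i\le n-1$, there is a measurable map $O_{e_1,\dots,e_i}$, independent of $e_{i+1},\dots,e_n$, which answers the query $\mathsf q$ correctly for instance $\mathbf e$ whenever $|\langle y(\mathsf q)\mid e_l\rangle|<\kappa$ for all $l\ge i$.*

*(b) An output $\mathsf q$ with $|\langle y(\mathsf q)\mid e_n\rangle|<\kappa$ is not an $\varepsilon$-solution of instance $\mathbf e$.*

*(c) Either each $E_i$ is infinite, or all test vectors have norm at most $1$ and each $E_i$ has at least $4n^2/\kappa^2$ elements.*

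*Then every method making at most $n-1$ calls fails with probability at least $3/4$ on one of these instances.*

*Proof.* We may assume that the method makes exactly $n-1$ queries $\mathsf q_1,\dots,\mathsf q_{n-1}$ and then outputs $\mathsf q_n$. We run it with $\mathsf q_i$ answered by $O_{e_1,\dots,e_i}$, and we choose deterministic vectors $e_1,\dots,e_n$ in turn. Once $e_1,\dots,e_{i-1}$ are fixed, the random variables $\mathsf q_1,\dots,\mathsf q_i$ are defined. We take $e_i\in E_i$ such that

$$\mathbb P\Big(\max_{l\le i}|\langle y(\mathsf q_l)\mid e_i\rangle|\ge\kappa\Big)\le\frac1{4n}. \tag{3.2}$$

If $E_i$ is infinite, such a vector exists by dominated convergence, because orthonormal sequences tend weakly to $0$. Otherwise, Bessel's inequality shows that for each seed at most $n/\kappa^2$ elements of $E_i$ cause the event in (3.2), and averaging over $E_i$ gives $e_i$.

With probability at least $3/4$, none of these $n$ events occurs. In that case, (a) and induction show that our run coincides with the run on instance $\mathbf e$, and (b) shows that it fails. ∎

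Below, queries to operators that do not depend on $\mathbf e$ have test vector $0$, and we write $\psi(s)=\max\{s-\kappa,0\}$. The second lemma constructs the hard instances in $\mathcal C_1$.

**Lemma 3.4.** *Let $n\ge2$, $\nu\ge0$ and $\sigma\ge4\varepsilon$. Set $\kappa=\sigma/n$, $\theta=1+8\varepsilon\nu$,*

$$s_n=2\sigma,\qquad s_{n-1}=\theta s_n+2\sigma+\kappa,\qquad s_{i-1}=\theta s_i+\kappa\quad(2\le i\le n-1), \tag{3.3}$$

*and $h=\nu\sum_is_i^2$. Let $a\in\mathcal H$ and let $v$ be a unit vector. Let $E_1,\dots,E_n$ be disjoint subsets of an orthonormal set in $\{v\}^\perp$, each with at least $4n^2/\kappa^2$ elements, and let $W$ be their closed linear span. Suppose that*

*(i) $\sum_is_i^2\le1$, and $a+\sum_is_ie_i\in X\cap\mathbb B$ for every $\mathbf e\in E_1\times\dots\times E_n$;*

*(ii) $t+\nu\|z\|^2\le h+\sigma$ whenever $t\in\mathbb R$, $z\in W$ and $d_X(a+tv+z)\le\varepsilon$.*

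*Then $\mathcal N_1(X,\varepsilon)\ge n$.*

*Proof.* Set $t(x)=\langle x-a\mid v\rangle$, $z(x)=P_W(x-a)$ and $Z=a+\mathbb Rv+(W\cap\mathbb B)$. Given $\mathbf e$, let $A=\partial f$, where

$$f(x)=\iota_Z(x)+\max\Big\{2\varepsilon\big(h-t(x)\big)+\sigma^2,\ \ 2\varepsilon\nu\|z(x)\|^2+\sigma\psi\big(\langle z(x)\mid e_n\rangle\big)\Big\}, \tag{3.4}$$

and let

$$Cx=\tfrac12\big(z(x)-SP_{\mathbb B}z(x)\big),\qquad Sy=\theta s_1e_1+\sum_{i=1}^{n-1}\psi(\langle y\mid e_i\rangle)\,e_{i+1}.$$

The operator $SP_{\mathbb B}$ is nonexpansive from $W$ to $W$, so $C$ is $1$-cocoercive and takes its values in $W$.

Set $\hat z=\sum_is_ie_i$ and $\hat x=a+\hat z\in X\cap\mathbb B\cap Z$. Since $\sigma(s_n-\kappa)\ge\sigma^2$, the second term attains the maximum in (3.4) at $\hat x$. Hence $4\varepsilon\nu\hat z+\sigma e_n\in A\hat x$. Moreover, (3.3) gives

$$2\big(C\hat x+4\varepsilon\nu\hat z+\sigma e_n\big)=\theta\hat z+2\sigma e_n-S\hat z=0.$$

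Thus we have an instance in $\mathcal C_1$, with solution $(\hat x,0)$.

We now verify the hypotheses of Lemma 3.3. To a query of $C$ at $x$, and to an output $(x,u)$, we assign the test vector $y=P_{\mathbb B}z(x)$. If $|\langle y\mid e_l\rangle|<\kappa$ for all $l\ge i$, then $Sy$ involves only $e_1,\dots,e_i$.

Let $f_0\le f$ be obtained by deleting the term containing $\psi$ in (3.4). This function does not depend on $\mathbf e$. To a query of $J_{\tau A}$ at $x$ we assign $z(p_0)$, where $p_0=\operatorname{prox}_{\tau f_0}x$. If $|\langle z(p_0)\mid e_n\rangle|<\kappa$, then $f(p_0)=f_0(p_0)$, and therefore $\operatorname{prox}_{\tau f}x=p_0$. This proves (a). All test vectors lie in $\mathbb B$, so (c) holds.

For (b), suppose that $x\in X$, that $|\langle P_{\mathbb B}z(x)\mid e_n\rangle|<\kappa$, and that $p=\operatorname{prox}_f(x-Cx)$ satisfies $\|x-p\|\le\varepsilon$. Then $p\in Z$ and $\|z(p)-P_{\mathbb B}z(x)\|\le\varepsilon$, so $\psi(\langle z(p)\mid e_n\rangle)\le\varepsilon$. By (ii), the first term in the maximum exceeds the second at $p$ by at least

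$$\sigma^2-2\varepsilon\sigma-\varepsilon\sigma>0.$$

Hence $s\mapsto f(p+sv)$ has derivative $-2\varepsilon$ at $0$. Since $Cx\perp v$, the optimality of $p$ yields $\langle p-x\mid v\rangle=2\varepsilon$, which is a contradiction. ∎

*Proof of Theorem 3.2.* **1:** Let $n=\lfloor r/(12\varepsilon^2)\rfloor$. We may assume that $n\ge2$. Take $a$, $v$ and $E$ from the definition of flatness, split $E$ into $n$ infinite sets $E_i$, and identify $\mathcal G$ with $\mathcal H$. Set

$$s=\frac r{\sqrt n},\qquad\kappa=\frac s{4n},\qquad\mu=\frac{12\varepsilon^2}s.$$

Given $\mathbf e$, write $t(x)=\langle x-a\mid v\rangle$ and $\xi_i(x)=\langle x-a\mid e_i\rangle$, and consider the half-spaces

$$H_1=\{\xi_1\ge s\},\qquad H_i=\{\xi_{i-1}-\xi_i\le2\kappa\}\quad(2\le i\le n).$$

With the convention $e_0=0$, the vector $e_{i-1}-e_i$ is an outer normal to $H_i$. Let $\Omega_f$ be the intersection of the $H_i$ with $n-i$ odd, and $\Omega_g$ the intersection of those with $n-i$ even. Define

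$$\phi_0=2\varepsilon\max\{3\varepsilon-t,0\},\qquad\phi=\max\{\phi_0,\ \mu(\xi_n-\kappa)\},\qquad f=\phi+\iota_{\Omega_f},\qquad g=\iota_{\Omega_g}.$$

We take $A=\partial f$, $B=\partial g$, $C=0$, $D^{-1}=0$ and $L=P_{\{v\}^\perp}$.

We claim that a solution is given by

$$\hat x=a+\sum_{i=1}^n\big(s-2(i-1)\kappa\big)e_i,\qquad\hat u=\mu\sum_{n-i\text{ even}}(e_{i-1}-e_i).$$

Flatness gives $\hat x\in X\cap\mathbb B$, and $\|\hat u\|=\mu\sqrt n=12\varepsilon^2n/r\le1$. Both $\hat x$ and $L\hat x$ lie on the boundary of every $H_i$, so $\hat u\in B(L\hat x)$. Since $\mu(\xi_n(\hat x)-\kappa)\ge\mu s/2=6\varepsilon^2=\phi_0(\hat x)$, we have $\mu e_n\in\partial\phi(\hat x)$. The $n$ normals sum to $-e_n$, and therefore

$$-L^*\hat u=-\hat u=\mu e_n+\mu\sum_{n-i\text{ odd}}(e_{i-1}-e_i)\in A\hat x.$$

This proves the claim.

Half-spaces of the same parity involve disjoint sets of coordinates, and those defining $\Omega_f$ involve neither $t$ nor $\xi_n$. Consequently,

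$$\operatorname{prox}_{\tau f}x=\operatorname{prox}_{\tau\phi}x+\sum_{n-l\text{ odd}}(P_{H_l}x-x),\qquad P_{\Omega_g}x=x+\sum_{n-l\text{ even}}(P_{H_l}x-x). \tag{3.5}$$

Suppose that $|\xi_l(x)|<\kappa$ for all $l\ge i$, where $i\le n$. Then the terms with $l>i$ in (3.5) vanish. Moreover, $\operatorname{prox}_{\tau\phi_0}$ does not change $\xi_n$, so $\phi$ agrees with its minorant $\phi_0$ at $\operatorname{prox}_{\tau\phi_0}x$. Hence $\operatorname{prox}_{\tau\phi}x=\operatorname{prox}_{\tau\phi_0}x$. Since $J_{\gamma B^{-1}}u=u-\gamma P_{\Omega_g}(u/\gamma)$, property (a) of Lemma 3.3 holds with the test vector $x-a$ for $J_{\tau A}x$ and $u/\gamma-a$ for $J_{\gamma B^{-1}}u$.

To an output $(x,u)$ we assign $x-Lu-a$. Suppose that $x\in X$ and $|\xi_n(x-Lu)|<\kappa$. Then $t(x-Lu)=t(x)\le\varepsilon$, so $\operatorname{prox}_{\phi}$, which agrees with $\operatorname{prox}_{\phi_0}$ at this point, increases $t$ by exactly $2\varepsilon$. By (3.5),

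$$\langle J_A(x-L^*u)-x\mid v\rangle=2\varepsilon.$$

Thus (b) holds, and Lemma 3.3 gives $\mathcal N_2(X,\varepsilon)\ge n$.

**2:** A backward induction in (3.3) gives

$$0<s_i\le\theta^{n-i}\big(4\sigma+(n-i)\kappa\big)\le5\sigma\theta^{n-i}. \tag{3.6}$$

Let $n=\lfloor r^2/(400\varepsilon^2)\rfloor$, which we may assume to be at least $2$. Apply Lemma 3.4 with $\nu=0$, $\sigma=4\varepsilon$, and $a$, $v$, $E_i$ chosen as in the proof of item 1. Then $\sum_is_i^2\le400\varepsilon^2n\le r^2$, which gives (i). In (ii) we have $t\le2\varepsilon\le\sigma$ by (2.2).

**3:** Assume that $\varepsilon\le\varrho$, and let $\varrho_0\ge\varrho$ be the largest radius such that $\varrho_0\mathbb B\subset X$. Some point of norm at most $\varrho_0+\varepsilon/2$ lies outside $X$. Separating it from $X$, we obtain a unit vector $v$ with $\sup_{x\in X}\langle x\mid v\rangle\le\varrho_0+\varepsilon/2$. Then $a=(\varrho_0-\varepsilon/2)v$ satisfies (2.2), and $\|a+z\|\le\varrho_0$ whenever $z\perp v$ and $\|z\|^2\le\varrho\varepsilon/4$. Thus $X$ is $(\varepsilon,\sqrt{\varrho\varepsilon}/2)$-flat, and the bound on $\mathcal N_2$ follows from item 1.

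For $\mathcal N_1$, set

$$n=\Big\lfloor\frac{\varrho}{32\varepsilon}\ln\frac1\varepsilon\Big\rfloor,\qquad d=1+n\big\lceil4n^4/\varepsilon^2\big\rceil.$$

The Minkowski gauge of $X$ is $\varrho^{-1}$-Lipschitz and takes values in $[1,\varrho^{-1}]$ on the unit sphere. By Fact 2.2, there are a $d$-dimensional subspace $Y$ and $\varrho_1\in[\varrho,1]$ such that

$$Y\cap\varrho_1\mathbb B\subset Y\cap X\subset(1+\varepsilon)\varrho_1\mathbb B. \tag{3.7}$$

Now let $v$ be a unit vector in $Y$, and split an orthonormal basis of $Y\cap\{v\}^\perp$ into $n$ sets $E_i$ of equal size. Set $a=\varrho_1v/2$ and $\nu=1/\varrho_1$. The numbers $s_i$ in (3.3) are proportional to $\sigma$, so we can choose $\sigma$ such that $\sum_is_i^2=3\varrho_1^2/4$. Then $h=3\varrho_1/4$ and $\|a+\sum_is_ie_i\|=\varrho_1$, which gives (i) in Lemma 3.4.

Since $\theta^{2n}\le e^{16n\varepsilon/\varrho}\le\varepsilon^{-1/2}$ and $\theta^2-1\ge16\varepsilon/\varrho_1$, it follows from (3.6) that

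$$\frac{3\varrho_1^2}4\le\frac{25\sigma^2\theta^{2n}}{\theta^2-1}\le\frac{25\sigma^2\varrho_1}{16\,\varepsilon^{3/2}},\qquad\text{whence}\qquad\sigma^2\ge\frac{12}{25}\varrho\,\varepsilon^{3/2}.$$

For $\varepsilon$ below a threshold depending only on $\varrho$, we therefore have $n\ge2$ and $\sigma\ge15\varepsilon/\varrho$. In particular $\sigma\ge4\varepsilon$ and $\kappa\ge\varepsilon/n$, so the sets $E_i$ are large enough.

It remains to check (ii). Let $p=a+tv+z\in Y$ satisfy $d_X(p)\le\varepsilon$. Then $p\in X+\varepsilon\mathbb B\subset(1+\varepsilon/\varrho)X$, and (3.7) gives

$$\|p\|^2\le(1+\varepsilon/\varrho)^4\varrho_1^2\le(1+15\varepsilon/\varrho)\varrho_1^2.$$

On the other hand, $\|p\|^2\ge\varrho_1^2/4+\varrho_1t+\|z\|^2$. Dividing by $\varrho_1$, we obtain $t+\nu\|z\|^2\le h+15\varepsilon/\varrho\le h+\sigma$. Lemma 3.4 yields $\mathcal N_1(X,\varepsilon)\ge n$.

**4:** Let $a\in\mathbb B$ be a boundary point of $X$. Separating $X$ from an exterior point within distance $\varepsilon$ of $a$, we obtain a unit vector $v$ satisfying (2.2). Let $n=\lfloor1/(49\varepsilon^2)\rfloor-1$, which we may assume to be positive, and let $\kappa=\varepsilon/(n+1)$. Fix a unit vector $e_0\in\mathcal G$ and disjoint infinite subsets $E_1,\dots,E_n$ of an orthonormal set in $\{e_0\}^\perp$. Given $\mathbf e$, set

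$$Ax=-7\varepsilon v,\qquad C=0,\qquad B^{-1}=0,\qquad Lx=\langle x\mid v\rangle e_0,\qquad D^{-1}u=La+\tfrac12(u-Su),$$

where

$$Su=\big(\varepsilon+\psi(\langle u\mid e_n\rangle)\big)e_0+\sum_{i=0}^{n-1}\psi(\langle u\mid e_i\rangle)\,e_{i+1}.$$

The operator $S$ is nonexpansive, so $D^{-1}$ is $1$-cocoercive. The vector $\hat u=\sum_{i=0}^n(7\varepsilon-i\kappa)e_i$ satisfies $S\hat u=\hat u$, $L^*\hat u=7\varepsilon v$ and $\|\hat u\|^2\le49\varepsilon^2(n+1)\le1$. Hence $(a,\hat u)$ is a solution.

We assign the test vector $u$ to a query of $D^{-1}$ at $u$ and to an output $(x,u)$. Property (a) follows from the formula for $S$. The two components of the residual are $(\langle u\mid e_0\rangle-7\varepsilon)v$ and $D^{-1}u-Lx$. If $(x,u)$ were an $\varepsilon$-solution with $|\langle u\mid e_n\rangle|<\kappa$, we would have $\langle u\mid e_0\rangle\ge6\varepsilon$, and then

$$\langle D^{-1}u-Lx\mid e_0\rangle=\tfrac12\big(\langle u\mid e_0\rangle-\varepsilon\big)-\langle x-a\mid v\rangle\ge\tfrac32\varepsilon.$$

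This contradiction proves (b), and Lemma 3.3 gives $\mathcal N_3(X,\varepsilon)\ge n$. ∎

We turn to the upper bounds. For $\mathcal C_3$ we use the method of [3] with both stepsizes equal to $1/2$. Starting from $x^0=\bar x^0=P_X0$ and $u^0=0$, it reads

$$\left\lfloor\begin{aligned}u^{k+1}&=J_{\frac12B^{-1}}\big(u^k+\tfrac12(L\bar x^k-D^{-1}u^k)\big)\\ p^{k+1}&=J_{\frac12A}\big(x^k-\tfrac12(L^*u^{k+1}+Cx^k)\big)\\ x^{k+1}&=P_Xp^{k+1}\\ \bar x^{k+1}&=x^{k+1}+p^{k+1}-x^k.\end{aligned}\right. \tag{3.8}$$

For $\mathcal C_1$ and $\mathcal C_2$, we truncate the displacement toward $X$ at length $\lambda=\varepsilon/5$. Set

$$G=P_{\lambda\mathbb B}\circ(\mathrm{Id}-P_X)=\mathrm{Id}-\operatorname{prox}_{\lambda d_X}.$$

This operator is $1$-cocoercive and vanishes on $X$. For $w\in\,]0,1]$, let $\tau=w/2$ and $\gamma=1/(2w)$, and define $\Phi_w(x,u)=(p,\eta)$ by

$$p=J_{\tau A}\big(x-\tau(L^*u+Cx+Gx)\big),\qquad\eta=J_{\gamma B^{-1}}\big(u+\gamma L(2p-x)\big).$$

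**Theorem 3.5.** *Let $X$ be a closed convex set meeting $\mathbb B$ and let $\varepsilon\in\,]0,1]$. The following statements hold with an absolute constant $K$.*

1. *On every instance in $\mathcal C_3$, the iterates (3.8) satisfy $\sum_{k\ge0}\operatorname{res}(x^k,u^k)^2\le512$. Hence $\mathcal N_3(X,\varepsilon)\le K\varepsilon^{-2}$.*

2. *Let $m\in\{1,2\}$, let $\omega$ be a modulus of $X$, and set $r_j=2^{-j}$. Let $\bar\jmath$ be the first $j\geq0$ such that $\omega(r_{j+1})\le\lambda$. Set $\delta_j=\lambda+\omega(r_{j+1})$ for $j<\bar\jmath$, and $\delta_{\bar\jmath}=\lambda$. Starting from $y^0=0$, perform for $j=0,\dots,\bar\jmath$*

$$\left\lfloor\begin{aligned}&w=r_j^{m-1},\qquad k_j=\big\lceil12\,r_j^{3-m}/(\lambda\delta_j)\big\rceil,\qquad z^0=(y^j,0)\\&z^l=(z^0+l\,\Phi_wz^{l-1})/(l+1)\qquad(1\le l\le k_j-1)\\&(x,u)=\Phi_wz^{k_j-1},\qquad y^{j+1}=P_Xx\\&\text{if }d_X(x)\le\lambda,\text{ stop and return }(y^{j+1},u).\end{aligned}\right. \tag{3.9}$$

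*On every instance in $\mathcal C_m$, this routine stops and returns an $\varepsilon$-solution. Its number of calls, and hence $\mathcal N_m(X,\varepsilon)$, is at most*

$$\frac K\varepsilon\int_0^1\frac{r^{2-m}}{\varepsilon+\omega(r)}\,dr. \tag{3.10}$$

*Proof.* Let $\hat z=(\hat x,\hat u)$ be a solution with $\|\hat x\|\le1$ and $\|\hat u\|\le1$. In $\mathcal C_1$ we take $\hat u=0$.

**1:** Set $b^0=0$, $b^{k+1}=p^{k+1}-x^k$, $d_{-1}=0$ and $d_k=\|(b^{k+1},u^{k+1}-u^k)\|$. For our parameters, [3, Theorem 3.2(1)] gives

$$\begin{aligned}2\|x^k-\hat x\|^2+2\|u^k-\hat u\|^2\ge{}&2\|p^{k+1}-\hat x\|^2+2\|u^{k+1}-\hat u\|^2+\tfrac32d_k^2-2\|b^k\|\,\|u^{k+1}-u^k\|\\&+2\langle Lb^{k+1}\mid u^{k+1}-\hat u\rangle-2\langle Lb^k\mid u^k-\hat u\rangle.\end{aligned}$$

Since $\|x^{k+1}-\hat x\|\le\|p^{k+1}-\hat x\|$, the nonnegative numbers

$$\Upsilon_k=2\|x^k-\hat x\|^2+2\|u^k-\hat u\|^2+2\langle Lb^k\mid u^k-\hat u\rangle+\|b^k\|^2$$

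satisfy $\Upsilon_k\ge\Upsilon_{k+1}+d_k^2/2$. As $\Upsilon_0\le4$, we get $\sum_kd_k^2\le8$. By (3.8), the set $\mathbf M(p^{k+1},u^{k+1})$ contains

$$\big(-2b^{k+1}+Cp^{k+1}-Cx^k,\ \ 2(u^k-u^{k+1})+D^{-1}u^{k+1}-D^{-1}u^k+L(b^k-b^{k+1})\big),$$

whose norm is at most $4d_k+d_{k-1}$. Hence (3.1) yields $\operatorname{res}(x^k,u^k)\le7d_k+d_{k-1}$, and the sum of the squares is at most $64\cdot8$. One iteration and one evaluation of the residual cost six calls each, which proves the last assertion.

**2:** We first analyze one stage, assuming that $\|y^j-\hat x\|\le r_j$. Following [6, 22], define

$$\mathbf U(x,u)=(x/\tau-L^*u,\ u/\gamma-Lx),\qquad\mathbf Q(x,u)=(Cx+Gx,\ 0),$$

and the maximally monotone operator $\mathbf M_0(x,u)=(Ax+L^*u)\times(B^{-1}u-Lx)$. The norm given by $\|z\|_{\mathbf U}^2=\langle z\mid\mathbf Uz\rangle$ satisfies

$$w^{-1}\|x\|^2+w\|u\|^2\le\|(x,u)\|_{\mathbf U}^2\le3\big(w^{-1}\|x\|^2+w\|u\|^2\big). \tag{3.11}$$

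Passing to inverses and using $w\le1$, we obtain $\|\mathbf U^{-1}(x,0)\|_{\mathbf U}\le\|x\|$ and $\|\zeta\|^2\le(3/w)\|\mathbf U^{-1}\zeta\|_{\mathbf U}^2$. Since $C+G$ is $\frac12$-cocoercive, the first inequality shows that $\mathrm{Id}-\mathbf U^{-1}\mathbf Q$ is nonexpansive for $\|\cdot\|_{\mathbf U}$. Therefore

$$\Phi_w=J_{\mathbf U^{-1}\mathbf M_0}\circ(\mathrm{Id}-\mathbf U^{-1}\mathbf Q)$$

is nonexpansive for this norm. It fixes $\hat z$ because $G\hat x=0$.

Write $k=k_j$, $z=(x,u)=\Phi_wz^{k-1}$ and $\Delta=\|z^0-\hat z\|_{\mathbf U}$. Then

$$\zeta:=(\mathbf U-\mathbf Q)z^{k-1}-(\mathbf U-\mathbf Q)z\ \in\ \mathbf Mz+(Gx,0). \tag{3.12}$$

Fact 2.1 gives $\|\mathbf U^{-1}\zeta\|_{\mathbf U}\le\|z^{k-1}-z\|_{\mathbf U}\le2\Delta/k$, and we also have $\|z-\hat z\|_{\mathbf U}\le\Delta$. By (3.11), $\Delta^2\le6r_j^{3-m}$ for both values of $m$. The definition of $\bar\jmath$ and the bound $\omega(r)\le r$ imply $\lambda\le\delta_j\le r_j$. Hence

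$$\langle\zeta\mid z-\hat z\rangle\le\frac{12r_j^{3-m}}k\le\lambda\delta_j\qquad\text{and}\qquad\|\zeta\|\le\frac{12r_j^{2-m}}k\le\lambda. \tag{3.13}$$

If $d_X(x)\le\lambda$, then (3.1), (3.12) and (3.13) give

$$\operatorname{res}(P_Xx,u)\le\|\zeta\|+\|Gx\|+3\lambda\le5\lambda=\varepsilon.$$

Otherwise, $Gx=\lambda v$ for the unit vector $v=(x-y^{j+1})/d_X(x)\in N_Xy^{j+1}$. By (3.13), the monotonicity of $\mathbf M$ and (2.1),

$$\delta_j\ge\langle v\mid x-\hat x\rangle=d_X(x)+\langle v\mid y^{j+1}-\hat x\rangle>\lambda+\omega(\|y^{j+1}-\hat x\|).$$

This is impossible for $j=\bar\jmath$. For $j<\bar\jmath$ it implies $\|y^{j+1}-\hat x\|<r_{j+1}$, since $\omega$ is nondecreasing. As $\|y^0-\hat x\|\le r_0$, induction shows that (3.9) stops with an $\varepsilon$-solution.

Finally, the number rounded up in $k_j$ is at least $12$, and $2\delta_j\ge\lambda+\omega(r_{j+1})$. Thus

$$k_j\le\frac{26\,r_j^{3-m}}{\lambda(\lambda+\omega(r_{j+1}))}\le\frac{416}\lambda\int_{r_{j+2}}^{r_{j+1}}\frac{r^{2-m}}{\lambda+\omega(r)}\,dr.$$

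Each evaluation of $\Phi_w$ costs five calls, and summing over $j$ gives (3.10). ∎

**Remark 3.6.**

1. For $X=\mathcal H$, one stage of the argument above with $w=1$, Vũ's operator and $\mathbf Q(x,u)=(Cx,D^{-1}u)$ recovers the known bound $\mathcal N_3(\mathcal H,\varepsilon)=O(\varepsilon^{-1})$. The larger orders in Theorem 3.2 are thus due to the requirement $x\in X$.

2. Adding $N_X$ to the inclusion leads to a different residual, in which a normal vector to $X$ may cancel the error in the original inclusion. Rates for that residual do not conflict with Theorem 3.2.

3. For $m=2$, each restart in (3.9) halves $\tau$ and doubles $\gamma$. The accelerated schemes of [3, 5] rebalance the stepsizes in a similar way when $A$ is strongly monotone. Here the curvature of $X$ plays that role.

## 4 Application to particular a priori information sets

In this section, $\asymp$ means equality up to constant factors as $\varepsilon\downarrow0$. The constants may depend on $X$.

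### 4.1 Curved and polyhedral sets

Fix a unit vector $v$ and, for $q>2$, define

$$X_q=\big\{tv+z\ :\ t\in\mathbb R,\ z\perp v,\ |t|^q+\|z\|^q\le2^{-q}\big\}\subset\mathbb B. \tag{4.1}$$

**Corollary 4.1.** *If the boundary of a closed convex set $X$ meets $\mathbb B$, then $\mathcal N_3(X,\varepsilon)\asymp\varepsilon^{-2}$, and (3.8) attains this order. Moreover:*

1. *If $\varrho\mathbb B\subset X\subset\mathbb B$ and $X$ has a modulus $\min\{r,cr^2\}$ for some $\varrho,c>0$, in particular if $X=\mathbb B$, then $\mathcal N_1(X,\varepsilon)\asymp\varepsilon^{-1}\ln(1/\varepsilon)$ and $\mathcal N_2(X,\varepsilon)\asymp\varepsilon^{-3/2}$.*
2. *$\mathcal N_1(X_q,\varepsilon)\asymp\varepsilon^{-2+2/q}$ and $\mathcal N_2(X_q,\varepsilon)\asymp\varepsilon^{-2+1/q}$.*
3. *If $X$ is a finite intersection of closed half-spaces with a boundary point of norm less than $1$, or the nonnegative orthant of $\ell^2$, then $\mathcal N_1(X,\varepsilon)\asymp\mathcal N_2(X,\varepsilon)\asymp\varepsilon^{-2}$.*

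*Proof.* The first assertion combines Theorems 3.2(4) and 3.5(1).

Let $\omega(r)=\min\{r,cr^q\}$ with $q\ge2$. Splitting the integral at $r=\varepsilon^{1/q}$ shows that (3.10) is $O(\varepsilon^{-2+1/q})$ for $m=2$. For $m=1$, it is $O(\varepsilon^{-2+2/q})$ if $q>2$ and $O(\varepsilon^{-1}\ln(1/\varepsilon))$ if $q=2$.

**1:** Combine these estimates with Theorem 3.2(3).

**2:** Let $\varphi(tv+z)=|t|^q+\|z\|^q$. Clarkson's inequality, applied to each term, gives $c_q>0$ such that

$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y)\mid x-y\rangle+c_q\|x-y\|^q.$$

At a boundary point $y$ of $X_q$, the normal cone is generated by $\nabla\varphi(y)$, whose norm is at most $q$. Hence $\min\{r,c_qr^q/q\}$ is a modulus, which gives the upper bounds. For $\varepsilon\le1/2$, the point $a=(1/2-\varepsilon)v$ shows that $X_q$ is $(\varepsilon,\varepsilon^{1/q}/2)$-flat, because $(1-2\varepsilon)^q+\varepsilon\le1$. The lower bounds follow from Theorem 3.2(1) and (2).

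**3:** For a polyhedron, let $a$ be the given boundary point, let $v$ be the unit outer normal of a constraint active at $a$, and choose $E$ orthogonal to all constraint normals. Then $X$ is $(\varepsilon,1-\|a\|)$-flat for every $\varepsilon$. The orthant is $(\varepsilon,1)$-flat, with $a=0$, $-v$ the first basis vector, and $E$ the remaining ones. Apply Theorem 3.2(2) and $\mathcal N_1\le\mathcal N_2\le\mathcal N_3$. ∎

### 4.2 Convex optimization and fixed points

The class $\mathcal C_2$ contains the normalized problems

$$\text{find }\hat x\in X\cap\operatorname{argmin}\,(f+g\circ L+h)\text{ and an associated multiplier}, \tag{4.2}$$

where $f$ and $g$ are proper, lower semicontinuous and convex, and $h$ is convex with a $1$-Lipschitz gradient. In all three cases of Corollary 4.1, the lower bound on $\mathcal N_2$ can be obtained from Theorem 3.2(1), whose instances have this form. The same orders are therefore exact for (4.2). In particular, the guarantee of (3.8) for (4.2) is optimal in order on the sets of item 3, while on the unit ball it can be improved to $\varepsilon^{-3/2}$ and no further.

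The logarithmic bound can be stated without reference to splitting.

**Corollary 4.2.** *Consider nonexpansive operators $T\colon\mathcal H\to\mathcal H$ having a fixed point in $\mathbb B$. The optimal worst-case number of evaluations of $T$ needed to find $x\in\mathbb B$ with $\|x-Tx\|\le\varepsilon$ has order $\varepsilon^{-1}\ln(1/\varepsilon)$. This holds for deterministic methods and for randomized methods with success probability at least $1/2$, with evaluations allowed anywhere in $\mathcal H$.*

*Proof.* For an instance in $\mathcal C_1$ with $X=\mathbb B$, the operator $T=J_A\circ(\mathrm{Id}-C)$ is nonexpansive, costs two calls, and satisfies $\|x-Tx\|=\operatorname{res}(x,0)$. Hence at least $\mathcal N_1(\mathbb B,\varepsilon)/2$ evaluations are needed. Conversely, given $T$, apply (3.9) with $m=1$, $A=0$, $C=(\mathrm{Id}-T)/2$ and accuracy $\varepsilon/2$. ∎

By Fact 2.1, $O(\varepsilon^{-1})$ evaluations suffice if $T$ maps $\mathbb B$ into itself, or if an output in $2\mathbb B$ is accepted.

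## 5 Conclusions

For every a priori set whose boundary meets the unit ball, the projected primal-dual splitting of [3] has the optimal order of complexity on Problem 3.1. Without the parallel sum, curvature of the set permits faster methods. Even then, the order $\varepsilon^{-1}$ is out of reach for every closed convex neighborhood of the origin contained in the unit ball.

Our lower bounds use high-dimensional instances and do not describe the complexity in a fixed finite dimension. They also do not cover the subclass studied in [3, Section 4], where $X$ is defined by some of the equations $Lx=b$. For a general set, the gap between Theorem 3.2 and (3.10) remains open.
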